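# Active set iterations in time sublinear in the horizon for optimal control problems with a fixed number of states

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider quadratic programs from direct optimal control with $m$ nodes, $n$ unknowns and $O(n)$ constraints per node, and $d$ states. Kirches, Bock, Schlöder and Sager gave a KKT factorization that permits active set iterations in $O(mn^2)$ operations after an $O(mn^3)$ setup. We show that for fixed $d$ a complete iteration can be performed deterministically in $O(n^2+(mn)^{d/(d+1)}\log^{O(1)}(mn))$ operations in the worst case. This includes the factorization update, the step, the exact ratio test and pricing. The setup costs $O(mn^3+mn\log^{O(1)}(mn))$. Operations are counted in exact real arithmetic, and the iterate is stored implicitly. The only regularity assumption is that the KKT matrices of the visited working sets are nonsingular. The method combines a factorization by unitary scattering matrices with ray shooting in polyhedra of dimension $2d+1$. Two reductions indicate how much room remains in the exponent.

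**Keywords** Matrix factorizations and updates · Active set methods · Direct optimal control · Ray shooting

**Mathematics Subject Classification** 90C20 · 90C49 · 65F05 · 68U05

## 1 Introduction

Direct methods for optimal control and model predictive control (MPC) lead to quadratic programs (QPs) whose unknowns are grouped in $m$ nodes with $n$ unknowns each. Neighboring nodes are coupled by $d$ matching conditions, one for each state. Active set methods are attractive when many related QPs have to be solved, but they may take many iterations. The cost of a single iteration therefore matters.

An iteration has three parts. The factorization of the KKT matrix is updated, a step is computed from it, and the constraints are searched for the next change of the working set. Research has concentrated on the first part. A faster update alone does not lower the order of the total cost, however. The step has $mn$ primal components, all of which may be nonzero, and a constraint at any node may block it. This paper shows that all three parts can nevertheless be done in time sublinear in $m$ when $d$ is fixed.

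### 1.1 Relation to earlier work

Kirches, Bock, Schlöder and Sager [14] factorize the KKT matrix in $O(mn^3)$ operations and update the factors in $O(mn^2)$. They require linearly independent active constraints and a positive definite reduced Hessian at each node separately. Nielsen and Axehill [19] update Riccati factorizations and admit singular blocks. Zaupa, Erickson and Johansson [23] recently built a dual active set solver on Riccati recursions. Pas and Patrinos [20] update a factorization based on cyclic reduction, whose parallel run time is logarithmic in $m$ given enough processors. In all these methods the total work for one step is at least linear in $m$.

For positive definite matrices, logarithmic update cost is known. A rank one modification of a sparse Cholesky factor follows one path of the elimination tree [4], and nested dissection makes this path short. Applied to the Schur complement of [14], this already gives the update bound of our Theorem 4.1 under the assumptions of [14]. Trees of this kind and implicitly stored iterates are central to the interior point methods of Dong, Lee and Ye [7], see also [6]. Those methods work with an approximation of the iterate, which does not suffice for an exact ratio test.

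Sublinear pivots are known for network simplex methods [12]. The closest precedent is due to Eppstein [9], who combines clustering with computational geometry to reduce the cost of a network pivot to about the square root of the number of arcs. We borrow this combination. Balancing the construction cost of several ray shooting structures against their query cost also appears in Chan [3].

Our factorization uses Redheffer's composition of scattering matrices [21], which Ljung, Kailath and Friedlander [15] connected to Riccati equations. The use of complex impedance conditions to keep all subproblems solvable is taken from Helmholtz solvers, in particular that of Gillman, Barnett and Martinsson [11].

### 1.2 New contributions

We assume $O(n)$ constraints per node, nonsingular KKT matrices for the visited working sets, and exact real arithmetic at unit cost. The Hessians may be singular or indefinite. We obtain the following worst-case bounds, where $\tilde O$ hides a power of $\log(mn)$ and constants that depend on $d$.

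| | Setup | Factorization update | Complete iteration |
|---|---|---|---|
| [14] | $O(mn^3)$ | $O(mn^2)$ | $O(mn^2)$ |
| Theorem 4.1, any $d$ | $O(mn^3)$ | $O(n^2+d^2\log m)$ | $O(n^2+mnd)$ |
| Theorem 5.4, fixed $d$ | $O(mn^3)+\tilde O(mn)$ | $O(n^2+\log m)$ | $O(n^2)+\tilde O((mn)^{d/(d+1)})$ |

The last row is the main result. To our knowledge it is the first bound sublinear in the horizon for a complete active set iteration on this problem class. It applies to the primal, parametric and dual methods described in Sect. 2.3, and it reproduces their iterates exactly, including least index tie breaking. The exponent depends only on the number of states, whatever the number of controls. The iterate is held implicitly, but any single node can be read within the same bound.

We also give two reductions. With nearly linear setup, lowering the exponent of our operations below $1-1/d$ would improve the classical bound for polytope membership queries in dimension $2d$. Under the orthogonal vectors hypothesis, no exponent below one can hold for all $d$ on a word RAM.

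### 1.3 Structure of the paper

Section 2 introduces the problem class and breaks an iteration down into a few operations. Section 3 derives the factorization and Sect. 4 its updates. Section 5 proves the sublinear bound. The reductions are given in Sect. 6, and Sect. 7 concludes.

## 2 A block structured quadratic program

### 2.1 Problem class and KKT system

**Definition 2.1** (*Block structured QP*)

$$
\begin{aligned}
\min_w\quad&\sum_{i=1}^m\left(\tfrac12w_i^TH_iw_i+g_i^Tw_i\right)\\
\text{s.t.}\quad&R_iw_i\ge r_i,&&1\le i\le m,\\
&G_iw_i+P_{i+1}w_{i+1}=h_i,&&1\le i<m.
\end{aligned}\tag{1}
$$

Here $w_i\in\mathbb R^n$, the $H_i$ are real symmetric, $G_i,P_i\in\mathbb R^{d\times n}$ with $1\le d\le n$, and each $R_i$ has $O(n)$ rows.

Simple bounds are included among the rows of $R_i$. Some rows, such as initial value conditions, may be declared equalities. These always belong to the working set. We number the rows of all $R_i$ consecutively, node by node, and put $P_1=0$, $G_m=0$, $h_m=0$ and $\lambda_0=\lambda_m=0$.

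For a working set $W$, let $D_i$ be the diagonal 0–1 matrix that marks the rows of $R_i$ in $W$. With slacks $s_i$ and multipliers $\mu_i,\lambda_i$, consider

$$
\begin{aligned}
H_iw_i-R_i^T\mu_i+P_i^T\lambda_{i-1}+G_i^T\lambda_i&=-g_i,\\
R_iw_i-s_i&=r_i,\\
D_is_i+(I-D_i)\mu_i&=t_i,\\
G_iw_i+P_{i+1}w_{i+1}&=h_i\qquad(i<m).
\end{aligned}\tag{2}
$$

We write (2) as $K(W)z=f$, with node parts $z_i=(w_i,s_i,\mu_i,\lambda_i)$ and $f_i=(-g_i,r_i,t_i,h_i)$, and denote its solution by $z^W$.

For $t=0$ these are the KKT conditions of the equality constrained QP defined by $W$. Eliminating the slacks and the multipliers outside $W$ shows that $K(W)$ is nonsingular exactly when the usual KKT matrix is. *Switching* a constraint, that is, adding it to $W$ or removing it, replaces one row of $K(W)$ and leaves $f$ unchanged.

### 2.2 Basic operations

Besides $W$ and $f$ we maintain an *iterate* $z$, which may be any real vector of the same size as $z^W$. Two kinds of directions are admitted:

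- the *full direction* $\Delta=z^W-z$;
- a *local direction* $\Delta=K(W)^{-1}\check f$, where $\check f$ is real and vanishes outside one node, called its source.

Let $\mathcal C_s$ be the set of positions in $z$ of the slacks of constraints outside $W$. Let $\mathcal C_\mu$ be the set of positions of the multipliers of inequality constraints in $W$.

**Definition 2.2** (*Basic operations*) Let $\mathcal C\in\{\mathcal C_s,\mathcal C_\mu\}$, and let $\Delta$ be an admitted direction.

1. *Change* switches one or two constraints simultaneously, or replaces one $f_i$. The new matrix $K(W)$ must be nonsingular.
2. *Step* replaces $z$ by $z+\alpha\Delta$ for a given $\alpha\in\mathbb R$.
3. *Ratio* requires $z_j\ge0$ for all $j\in\mathcal C$. It returns $\min\{z_j/(-\Delta_j):j\in\mathcal C,\ \Delta_j<0\}$ and the least index attaining it, or $\infty$ if the set is empty.
4. *Price* returns $\min_{j\in\mathcal C}z^W_j$ and the least index attaining it. It also returns the least $j\in\mathcal C$ with $z_j^W<0$, if there is one.
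5. *Read* returns the parts of $z$, $z^W$ and $\Delta$ at a given node.

A change of two constraints does not require the intermediate matrix to be nonsingular. Throughout, we count arithmetic operations and comparisons on real numbers at unit cost.

### 2.3 One iteration of an active set method

Each of the following iterations consists of a bounded number of basic operations, provided the visited KKT matrices are nonsingular. We denote by $f^j$ the right hand side whose only nonzero entry is $t_j=1$.

*Primal method.* Apply Ratio to $\mathcal C_s$ and the full direction, and take a step of length at most one. If a constraint blocks, add it. Otherwise apply Price to $\mathcal C_\mu$, and either stop or remove a constraint $j$ with negative multiplier. Alternatively, follow the local direction $K(W)^{-1}f^j$ and exchange $j$ for the blocking constraint. For $H_i=0$ this is the simplex method with Dantzig's or Bland's rule.

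*Parametric method* [2, 10]. The iterate solves $K(W)z=(1-\tau)f^{\rm old}+\tau f$ for the current parameter $\tau$. Increasing $\tau$ moves it along the full direction. Two calls of Ratio give the next breakpoint and a blocking slack or multiplier, say of constraint $j$.

By the matrix determinant lemma, switching $j$ yields a singular matrix exactly when the blocking entry of $\Delta=K(W)^{-1}f^j$ vanishes. Read decides this. If the entry is nonzero, $j$ is switched. Otherwise Ratio along $\Delta$ selects an exchange partner, and one Step and one Change complete the iteration.

*Dual method* [13]. At $z=z^W$, Price on $\mathcal C_s$ selects a violated constraint $j$, whose multiplier is then raised along $K(W)^{-1}f^j$. The step length is the smaller of the result of Ratio on $\mathcal C_\mu$ and the length at which $s_j$ vanishes, which Read provides. Then one constraint is switched.

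## 3 A scattering factorization

Submatrices of a nonsingular KKT matrix can be singular. In this section we close every interval of nodes by boundary conditions that keep its subproblem solvable.

### 3.1 Wave variables

Let $\iota=\sqrt{-1}$. Node $i$ receives its own copies $\nu_i=(\nu_i^-,\nu_i^+)\in\mathbb C^{2d}$ of $(\lambda_{i-1},\lambda_i)$. We define

$$
E_i=\begin{bmatrix}P_i\\G_i\end{bmatrix},\qquad e_i=\begin{bmatrix}0\\h_i\end{bmatrix},\qquad u_i=(u_i^-,u_i^+)=E_iw_i-e_i,
$$

and the *incoming* and *outgoing waves*

$$
a_i=\nu_i+\iota u_i,\qquad b_i=\nu_i-\iota u_i .
$$

The *node equations* are

$$
H_iw_i-R_i^T\mu_i+E_i^T\nu_i=-g_i,\qquad R_iw_i-s_i=r_i,\qquad D_is_i+(I-D_i)\mu_i=t_i, \tag{3}
$$

and the *link equations* are

$$
a_i^+=b_{i+1}^-,\qquad a_{i+1}^-=b_i^+ . \tag{4}
$$

Adding and subtracting shows that (4) is equivalent to $\nu_i^+=\nu_{i+1}^-$ together with the matching condition $u_i^++u_{i+1}^-=0$.

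**Definition 3.1** (*Interval problem*) For an interval $\mathcal I=\{k,\dots,l\}$, the unknowns are the complex vectors $w_i,s_i,\mu_i,\nu_i$ with $i\in\mathcal I$. The equations are (3) for $k\le i\le l$, (4) for $k\le i<l$, and a prescribed value of $a_{\mathcal I}=(a_k^-,a_l^+)\in\mathbb C^{2d}$. We put $b_{\mathcal I}=(b_k^-,b_l^+)$.

This is a square linear system. It depends only on the parts of $W$ and $f$ that belong to $\mathcal I$. Since $u_1^-=u_m^+=0$, the problem on $\{1,\dots,m\}$ with incoming wave zero is equivalent to (2), with $\lambda_i=\nu_i^+$.

**Lemma 3.2** (Solvability of interval problems) *If $K(W)$ is nonsingular, every interval problem has a unique solution. Its outgoing wave is*

$$
b_{\mathcal I}=S_{\mathcal I}a_{\mathcal I}+c_{\mathcal I},
$$

*where $S_{\mathcal I}$ is unitary and independent of $f$, and $c_{\mathcal I}$ is linear in $f$.*

*Proof* Consider a solution for $f=0$. Then $u_i=E_iw_i$ and $s_i=R_iw_i$. Moreover $s_i^*\mu_i=0$, because in every component one of the two factors vanishes. Multiplying the first equation of (3) by $w_i^*$ gives

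$$
u_i^*\nu_i=-w_i^*H_iw_i\in\mathbb R .
$$

Hence $\|a_i\|^2-\|b_i\|^2=-4\operatorname{Im}(\nu_i^*u_i)=0$. We sum over $i\in\mathcal I$. The interior waves cancel by (4), which leaves

$$
\|a_{\mathcal I}\|=\|b_{\mathcal I}\| . \tag{5}
$$

If $a_{\mathcal I}=0$, then also $b_{\mathcal I}=0$. Extending the solution by zero therefore satisfies all node and link equations of the whole horizon, with incoming wave zero. This gives a null vector of $K(W)$, so the solution vanishes. The square system is thus nonsingular. The form of $b_{\mathcal I}$ follows from linearity, and unitarity from (5). ∎

### 3.2 Node step

Let $y_i=(w_i,s_i,\mu_i)$ and $\hat E_i=[E_i\ \ 0\ \ 0]$. Substituting $\nu_i=a_i-\iota u_i$ into (3) gives $A_iy_i=\tilde f_i-\hat E_i^Ta_i$, where

$$
A_i=\begin{bmatrix}H_i-\iota E_i^TE_i&0&-R_i^T\\R_i&-I&0\\0&D_i&I-D_i\end{bmatrix},\qquad
\tilde f_i=\begin{bmatrix}-g_i-\iota E_i^Te_i\\r_i\\t_i\end{bmatrix}.
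$$

The matrix $A_i$ is nonsingular by Lemma 3.2 for $\mathcal I=\{i\}$. We store $A_i^{-1}$ and

$$
T_i=A_i^{-1}\hat E_i^T,\quad y_i^0=A_i^{-1}\tilde f_i,\quad S_i=I+2\iota\hat E_iT_i,\quad c_i=-2\iota(\hat E_iy_i^0-e_i). \tag{6}
$$

The last two formulas follow from $b_i=a_i-2\iota u_i$. Given $a_i$, the node unknowns are obtained in $O(nd)$ operations from

$$
y_i=y_i^0-T_ia_i,\qquad \nu_i=\tfrac12(a_i+S_ia_i+c_i). \tag{7}
$$

### 3.3 Merging step

Repeated halving of the horizon gives a binary tree of intervals of height $O(\log m)$. Let $\mathcal I$ have left and right children $\mathcal I_1,\mathcal I_2$. We stack their waves and offsets in vectors $\hat a,\hat b,\hat c\in\mathbb C^{4d}$ and put $\hat S=\operatorname{diag}(S_{\mathcal I_1},S_{\mathcal I_2})$. With $d\times d$ blocks, let

$$
X=\begin{bmatrix}I&0\\0&0\\0&0\\0&I\end{bmatrix},\qquad
\Pi=\begin{bmatrix}0&0&0&0\\0&0&I&0\\0&I&0&0\\0&0&0&0\end{bmatrix}.
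$$

The link between the children and the prescribed wave $a_{\mathcal I}$ are expressed by $\hat a=Xa_{\mathcal I}+\Pi\hat b$, where $\hat b=\hat S\hat a+\hat c$.

A null vector of $I-\Pi\hat S$ would give a solution on $\mathcal I$ with $f=0$ and $a_{\mathcal I}=0$. By Lemma 3.2 this matrix therefore has an inverse $J_{\mathcal I}$. We obtain

$$
\hat a=J_{\mathcal I}(Xa_{\mathcal I}+\Pi\hat c), \tag{8}
$$

$$
S_{\mathcal I}=X^T\hat SJ_{\mathcal I}X,\qquad c_{\mathcal I}=X^T(\hat SJ_{\mathcal I}\Pi\hat c+\hat c). \tag{9}
$$

We store $J_{\mathcal I}$, $S_{\mathcal I}$ and $c_{\mathcal I}$ at every interior vertex of the tree.

### 3.4 Computational effort and applicability

The factorization requires $O(mn^3)$ operations and $O(mn^2)$ storage. It exists whenever $K(W)$ is nonsingular.

A *downward pass* starts from the incoming wave of an interval, which is zero at the root. It applies (8) at cost $O(d^2)$ per visited interior vertex and (7) at cost $O(nd)$ per visited node. It may be restricted to any subtree that contains its starting vertex.

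For a local direction, the offsets vanish on all intervals that do not contain the source. The remaining offsets are computed from (6) and (9) in $O(n^2+d^2\log m)$ operations. Downward passes then apply as before.

## 4 Matrix update procedures

Consider a Change that switches at most two constraints. We mark new values by a prime. Lemma 3.2 applies to both working sets, so all old and new matrices $A_i$ and $I-\Pi\hat S$ are nonsingular. Consequently the small matrices inverted in the Woodbury formulas below are nonsingular as well.

### 4.1 Updating a node

If $k$ constraints of node $i$ are switched, then $A_i'=A_i+UV^T$, where $U$ and $V$ have $k$ columns. With $U_1=-A_i^{-1}U(I+V^TA_i^{-1}U)^{-1}$ we have

$$
(A_i')^{-1}=A_i^{-1}+U_1(V^TA_i^{-1}),\qquad T_i'=T_i+U_1(V^TT_i),
$$

$$
S_i'=S_i+(2\iota\hat E_iU_1)(V^TT_i). \tag{10}
$$

The vectors $y_i^0$ and $c_i$ are recomputed from (6). The total cost is $O(n^2)$.

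### 4.2 Updating an interval

Suppose that the updates of the two children are available in the form $\hat S'=\hat S+UV^T$, with $k\le2$ columns in total. Omitting the index $\mathcal I$, we have

$$
J'=J+J\Pi U(I-V^TJ\Pi U)^{-1}V^TJ .
$$

Also $J'-J=J'\Pi UV^TJ$. Inserting this into $\hat S'J'-\hat SJ=\hat S'(J'-J)+UV^TJ$ gives

$$
S'=S+\big[X^T(I+\hat S'J'\Pi)U\big]\big[V^TJX\big]. \tag{11}
$$

The update of $S$ thus again has factors with $k$ columns. These factors, the matrices $J'$ and $S'$, and the offset $c'$ are obtained by a bounded number of matrix–vector and outer products, in $O(d^2)$ operations.

### 4.3 Computational effort

**Theorem 4.1** (Updates for any number of states) *Let the initial matrix $K(W)$ and all matrices produced by Change be nonsingular. After a setup of $O(mn^3)$ operations, the factorization can be updated in $O(n^2+d^2\log m)$ operations per Change. With an explicitly stored iterate, every basic operation takes $O(n^2+mnd)$ operations.*

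*Proof* A Change affects at most two nodes and their $O(\log m)$ ancestors. We process them from the leaves upward. By (10), (11) and induction, the number of columns in the update of $S_{\mathcal I}$ is the number of switched constraints in $\mathcal I$, which is at most two. Replacing $f_i$ only requires recomputing $y_i^0$ and the offsets along one path. This proves the update bound.

A complete downward pass yields $z^W$ or a local direction in $O(n^2+mnd)$ operations, including the offsets. The remaining work is a scan of $O(mn)$ numbers. ∎

## 5 Ratio test and pricing in sublinear time

From now on $d$ is fixed and $N=mn\ge2$. Constants may depend on $d$, and $\tilde O$ hides a power of $\log N$. We cut the horizon into blocks. As long as a block is not modified, the iterate on it stays in an affine space of dimension at most $2d+1$. A ratio test on that block is then a geometric query in this space.

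### 5.1 Ray shooting

We use the following result, which combines the halfspace range searching structure of Matoušek [16] with the ray shooting methods of [1, 17]. See also the account in [3], and [5] for dimension three.

**Theorem 5.1** (Ray shooting in a polyhedron, cited) *Fix $D\ge3$. A nonempty intersection of $L\ge2$ closed halfspaces of $\mathbb R^D$ can be preprocessed deterministically in time $L\log^{O(1)}L$. Afterwards, for a ray that starts in the intersection, a first bounding hyperplane through which the ray leaves it, if any, can be found in time $L^{1-1/\lfloor D/2\rfloor}\log^{O(1)}L$.*

The sources present this result for input in general position. The usual symbolic perturbation [8] removes that assumption and also covers rays that start on the boundary. Write the halfspaces as $\varphi_j\ge0$ and add an infinitesimal $\varepsilon>0$ to every $\varphi_j$. Then perturb all coefficients and the ray by generic infinitesimals of much smaller order.

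The ray now starts in the interior. If $\varphi_j$ originally decreases along the ray, its crossing time changes only infinitesimally. Any other hyperplane is crossed, if at all, after an infinitely long step. Hence the reported hyperplane attains the original minimum whenever that minimum is finite. Evaluating its original slope tells us which case occurs.

**Lemma 5.2** (Least index queries) *Let $\varphi_1,\dots,\varphi_L$ be affine functions on $\mathbb R^{2d+1}$, and let $\psi_1,\dots,\psi_L$ be affine functions on $\mathbb R^{2d}$, with $L=O(N)$. After preprocessing in time $\tilde O(L)$, each of the following queries takes time $\tilde O(L^{1-1/d})$.*

1. *Given $x$ with $\varphi_j(x)\ge0$ for all $j$, and given a direction $\delta$, find the minimum of $\varphi_j(x)/(-\nabla\varphi_j^T\delta)$ over all $j$ with $\nabla\varphi_j^T\delta<0$, and the least index attaining it.*
2. *Given $\eta$, find $\min_j\psi_j(\eta)$, the least index attaining it, and the least $j$ with $\psi_j(\eta)<0$.*

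*Proof* For the first query, we may assume that the halfspaces $\varphi_j\ge0$ have a common point. This can be tested in time $O(L)$ [18], and otherwise no query is admissible. Constant functions may be discarded.

Build a balanced binary tree on the indices. At each vertex, apply Theorem 5.1 with $D=2d+1$ to the functions below that vertex. The root supplies the minimum ratio. To find the least index attaining it, descend to the left child if its minimum equals that value, and to the right child otherwise. The same descent finds the least index whose ratio is below a given threshold. The tree adds one logarithmic factor to both time bounds.

For the second query, apply this construction to the functions $(\eta,\theta)\mapsto\psi_j(\eta)-\theta$. Let $M_0$ be the largest absolute value of a coefficient of any $\psi_j$, and put $M=M_0(1+\|\eta\|_1)$. The point $(\eta,-M)$ is admissible. In the direction $(0,1)$, the ratio of index $j$ is $\psi_j(\eta)+M$. The minimum and the threshold $M$ give the required answers. ∎

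### 5.2 Coordinates on a block

Fix an integer $1\le\ell\le m$. The *blocks* are the maximal intervals of the tree with at most $\ell$ nodes. They partition the horizon, and each has at least $\ell/2$ nodes. The blocks and their ancestors thus form a subtree with $O(m/\ell)$ vertices.

For a block $B$, let $\Phi_Ba$ denote the vector $(w_i,s_i,\mu_i,\nu_i^+)_{i\in B}$ of the solution of the interval problem with $f=0$ and incoming wave $a$. We omit the component $\nu_m^+$ if $m\in B$. The wave $a$ has $4d$ real coordinates. The next lemma shows that real solutions need only half of them, which determines our exponent.

**Lemma 5.3** (Real solutions on a block) *The real vector space*

$$
\mathcal L_B=\{a\in\mathbb C^{2d}:S_Ba=\bar a\}
$$

*has dimension at most $2d$. It contains the incoming wave of every real solution of the interval problem on $B$ with $f=0$.*

*Proof* If $a$ and $\iota a$ both lie in $\mathcal L_B$, then $\iota\bar a=S_B(\iota a)=\overline{\iota a}=-\iota\bar a$, so $a=0$. Thus $\mathcal L_B$ and $\iota\mathcal L_B$ are subspaces of equal dimension that intersect trivially in a real space of dimension $4d$. This gives the bound. For a real solution, all $\nu_i$ and $u_i$ are real. Hence $S_Ba=b_B=\bar a$. ∎

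Let $\Gamma_B\in\mathbb C^{2d\times2d}$ contain a real basis of $\mathcal L_B$, padded with zero columns if necessary. For $a\in\mathcal L_B$, let $\kappa_B(a)\in\mathbb R^{2d}$ be its coordinate vector in this basis, padded with zeros. Both are computed by Gaussian elimination in constant time. Put $\Psi_B=\operatorname{Re}(\Phi_B\Gamma_B)$. By Lemmas 3.2 and 5.3, a real solution on $B$ with $f=0$ and incoming wave $a$ has the values

$$
\Phi_Ba=\Psi_B\kappa_B(a). \tag{12}
$$

### 5.3 Rebuilding a block

Suppose that the restriction $z|_B$ of the iterate is known explicitly. To *rebuild* $B$, we compute and store the following data.

1. The vectors $z^{\rm it}=z|_B$ and $z^{\rm sol}=z^W|_B$, and the incoming wave $a^{\rm sol}$ of $z^W$ at $B$.
2. The matrices $\Gamma_B$ and $\Psi_B$.
3. For each of $\mathcal C_s$ and $\mathcal C_\mu$, the structure of Lemma 5.2 for the functions
$$
\varphi_j(\sigma,\xi)=z^{\rm sol}_j+\sigma(z^{\rm it}_j-z^{\rm sol}_j)+(\Psi_B\xi)_j,\qquad
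\psi_j(\eta)=z^{\rm sol}_j+(\Psi_B\eta)_j,
$$
where $j$ runs over the positions of that set in $B$.
4. The coordinates $(\sigma,\xi)=(1,0)\in\mathbb R\times\mathbb R^{2d}$.

Items 1 and 2 need one pass from the root to $B$ and $2d+1$ downward passes inside $B$. There are $O(\ell n)$ functions in item 3. A rebuild therefore costs $\tilde O(\ell n)$.

Only the coordinates $(\sigma,\xi)$ change between rebuilds. We maintain two invariants for every block:

- The parts of $W$ and $f$ in $B$ have not changed since its last rebuild.
- The iterate satisfies
$$
z|_B=z^{\rm sol}+\sigma(z^{\rm it}-z^{\rm sol})+\Psi_B\xi . \tag{13}
$$

### 5.4 The sublinear iteration bound

**Theorem 5.4** (Sublinear active set iterations) *Fix $d\ge1$. Consider problem (1) with an initial working set and an arbitrary initial iterate. Let the initial matrix $K(W)$ and all matrices produced by Change be nonsingular. In exact real arithmetic, after a setup of $O(mn^3)+\tilde O(mn)$ operations, every basic operation can be performed deterministically in*

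$$
O(n^2)+\tilde O\big((mn)^{d/(d+1)}\big) \tag{14}
$$

*operations in the worst case. In particular, (14) bounds each iteration of the methods in Sect. 2.3. The iterate is stored implicitly and can be written out in $O(mn)$ operations.*

*Proof* The setup computes the factorization and builds all blocks, within the stated bound. The iterate can be written out from (13) in $O(mn)$ operations.

*Directions.* A downward pass that stops at the blocks gives the incoming waves of $z^W$ at all blocks in time $O(m/\ell)$. Let $a$ be this wave at $B$. By the first invariant, the current solution and the solution stored at the last rebuild satisfy the same node and link equations inside $B$. Both are real, so their difference is a real solution with $f=0$. Equation (12) gives

$$
z^W|_B=z^{\rm sol}+\Psi_B\eta,\qquad \eta=\kappa_B(a-a^{\rm sol}). \tag{15}
$$

By (13) and (15), the full direction has the form

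$$
\Delta|_B=\delta_\sigma(z^{\rm it}-z^{\rm sol})+\Psi_B\delta_\xi \tag{16}
$$

with $(\delta_\sigma,\delta_\xi)=(-\sigma,\eta-\xi)$.

For a local direction, Sect. 3.4 gives the incoming waves at all blocks in time $O(n^2+\log m+m/\ell)$. On a block that does not contain the source, the direction is a real solution with zero right hand side. If $a$ is its incoming wave, (16) holds with $(\delta_\sigma,\delta_\xi)=(0,\kappa_B(a))$. On the single block that contains the source, we compute $\Delta|_B$ and $z|_B$ explicitly in time $O(\ell n)$.

*Ratio.* Wherever (16) holds, we have $z_j=\varphi_j(\sigma,\xi)$ and $\Delta_j=\nabla\varphi_j^T(\delta_\sigma,\delta_\xi)$. The precondition of Ratio makes $(\sigma,\xi)$ an admissible point for the first query of Lemma 5.2. That query returns the minimum ratio and its least index within the block. The source block of a local direction is scanned. We take the smallest result, and the leftmost block in case of a tie.

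*Price.* By (15), $z^W_j=\psi_j(\eta)$. We apply the second query of Lemma 5.2 to every block and combine the answers from left to right.

*Step.* Wherever (16) holds, we add $\alpha(\delta_\sigma,\delta_\xi)$ to $(\sigma,\xi)$, which preserves (13). On the source block of a local direction, we form $z|_B+\alpha\Delta|_B$ explicitly and rebuild.

*Change.* At most two blocks are affected. We first write out the iterate on them from (13). We then update the factorization by Theorem 4.1 and rebuild these blocks. The iterate does not change, so both invariants also remain valid on all other blocks.

*Read.* The requested values follow from (13), (15) and (16), or from the explicit vectors on the source block.

*Cost.* Each operation makes at most one query per block and at most two rebuilds. Its cost is

$$
O(n^2)+\tilde O\Big(\frac m\ell(\ell n)^{1-1/d}+\ell n\Big)
=O(n^2)+\tilde O\big(N(\ell n)^{-1/d}+\ell n\big).
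$$

Choose $\ell=\lceil N^{d/(d+1)}/n\rceil$, which is at most $m$. Then $\ell n\ge N^{d/(d+1)}$, so $N(\ell n)^{-1/d}\le N^{d/(d+1)}$.

If $n\le N^{d/(d+1)}$, then $\ell n\le2N^{d/(d+1)}$. Otherwise $\ell=1$ and $n>\sqrt N$, so that $\tilde O(\ell n)=O(n^2)$. In both cases we obtain (14). ∎

For fixed $n$, one, two and three states give the exponents $1/2$, $2/3$ and $3/4$ in $m$.

In linear MPC with fixed matrices and reference data, a new measurement changes only $f_1$. Under the assumptions of Theorem 5.4, a hot start with $k$ parametric iterations then costs $O(k+1)$ times (14), including the output of the first control. The setup need not be repeated.

## 6 Limits on the exponent

### 6.1 Polytope membership

For real data and nearly linear preprocessing, the best published query bound known to us for membership in an intersection of $L$ halfspaces of $\mathbb R^{2d}$ is $L^{1-1/d}$, up to logarithmic factors [16, 17].

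**Proposition 6.1** (Reduction from membership queries) *Membership in an intersection of $m-1$ halfspaces of $\mathbb R^{2d}$ can be decided by three basic operations on a fixed instance of (1) with $d$ states and $n=2d$.*

*Proof* Let the halfspaces be $p_i^Ty+v_i^Tq\ge\theta_i$ for $1\le i<m$, where $y,q\in\mathbb R^d$. Take $w_i=(x_i,q_i)$, the cost $\frac12\sum_i\|q_i\|^2$ and the dynamics $x_{i+1}=x_i+q_i$. The working set consists of the equalities $x_1=y$ and $x_m=y+(m-1)q$.

The constraints of this working set and the dynamics are linearly independent, and the Hessian is positive definite on their null space. Hence $K(W)$ is nonsingular. The solution has $q_i=q$ and $x_i=y+(i-1)q$ for $i<m$.

At node $i<m$ we add, outside the working set, the inequality

$$
p_i^Tx_i+(v_i-(i-1)p_i)^Tq_i\ge\theta_i .
$$

Its slack is $p_i^Ty+v_i^Tq-\theta_i$. A query $(y,q)$ is thus answered by changing $f_1$ and $f_m$ and applying Price to $\mathcal C_s$. ∎

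For $d\ge2$ and nearly linear setup, an exponent below $1-1/d$ for the basic operations would therefore improve that bound. The exponent of Theorem 5.4 exceeds $1-1/d$ by $1/(d(d+1))$.

### 6.2 A single parametric path

The second reduction concerns one run of the parametric method, however it is implemented.

**Proposition 6.2** (Reduction from inner products) *Let $p_1,\dots,p_k,v_1,\dots,v_k\in\mathbb Z^d$ and $\theta\in\mathbb Z$, with $k\ge2$. In time $O(kd^2)$ one can either answer the question whether $p_j^Tv_l>\theta$ for some $j,l$, or construct a convex parametric instance of (1) with $m=2k-1$ and $n=d+1$ for which the blocking constraints of the first $k$ iterations answer it.*

*Proof* We test $v_1$ directly and may then assume $p_j^Tv_1\le\theta$ for all $j$. Put $v_0=v_1$ and $\gamma_i=v_{i+1}-2v_i+v_{i-1}$ for $1\le i<k$. With scalar controls $q_i$ and parameter $0\le\tau\le k$, consider

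$$
\begin{aligned}
\min\quad&\tfrac12\sum_{i=1}^mq_i^2-\sum_{i<k}(\tau-i)q_i\\
\text{s.t.}\quad&x_1=v_1,\qquad x_{i+1}=x_i+\gamma_iq_i,\quad q_i\ge0&&(1\le i<k),\\
&x_{i+1}=x_i&&(k\le i<m),\\
&2p_j^Tx_{k-1+j}\le2\theta+1&&(1\le j\le k).
\end{aligned}
$$

Without the state inequalities, the unique solution has $q_i=\max(0,\tau-i)$ for $i<k$. Starting at $\tau=0$, the parametric method removes one control bound at each of $\tau=1,\dots,k-1$ and finishes in iteration $k$. Meanwhile

$$
x_k=v_1+\sum_{i<k}\gamma_i\max(0,\tau-i)
$$

traverses the polygonal path through $v_1,\dots,v_k$, and reaches $v_l$ at $\tau=l$.

If all inner products are at most $\theta$, the state inequalities hold strictly along this path by convexity, and none of them blocks. Otherwise the path leaves their feasible region. One of them then blocks within the first $k$ iterations. ∎

The orthogonal vectors hypothesis states that for every $\epsilon>0$ there is a $c$ such that the following cannot be done in time $O(k^{2-\epsilon})$: decide whether two sets of $k$ vectors in $\{0,1\}^{c\log k}$ contain an orthogonal pair. Saha, Xu and Ye [22] deduce from it that maximizing the inner product between two sets of $k$ integer vectors with $O(\log k)$-bit entries requires time $k^{2-o(1)}$, in every efficiently constructible dimension $d(k)\to\infty$.

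Suppose that a word RAM algorithm reported the blocking constraints of the first $m$ iterations in total time $F(d)m^{2-\epsilon}$ for integer instances with $n=d+1$. Here $F$ is computable and $\epsilon>0$ is independent of $d$. Let $d(k)$ grow so slowly that $F(d(k))$ and $d(k)$ are $k^{o(1)}$. Proposition 6.2 and binary search on $\theta$ would then contradict that result.

Under the hypothesis, the saving in the exponent must therefore vanish as $d$ grows, even in the amortized sense. This statement concerns the word RAM and is not a matching lower bound in the real arithmetic model of Theorem 5.4.

## 7 Summary and outlook

For a fixed number $d$ of states and nonsingular KKT matrices, we have lowered the cost of a complete active set iteration from $O(mn^2)$ to $O(n^2)+\tilde O((mn)^{d/(d+1)})$ real arithmetic operations. The factorization needs no definiteness or rank conditions on individual nodes. For any $d$, it is updated in $O(n^2+d^2\log m)$ operations.

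The result is asymptotic. The constants of the ray shooting structures grow with $d$, so a practical gain can be expected only for long horizons and few states. If $d$ is proportional to $n$, Theorem 4.1 improves the update cost of [14] but not the order of its iteration cost. We have made no numerical experiments, and we prove no bounds on bit complexity or rounding errors. Although the matrices $S_{\mathcal I}$ are unitary, the matrices $A_i^{-1}$ and $J_{\mathcal I}$ may be ill conditioned.

Two questions remain open. One is a floating point version with a stability guarantee. The other is the gap between the exponents $1-1/d$ and $1-1/(d+1)$.
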